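\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}

\title{A Short Proof of the Multi-label\\ Contrastive Predictive Coding Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive predictive coding (CPC) with $m$ classes bounds mutual information from below, but its value never exceeds $\log m$. Song and Ermon introduced a re-weighted multi-label objective (ML-CPC) that can go higher, and their main theorem states that it remains a lower bound on KL divergence. We give a short, self-contained proof. The ML-CPC denominator is a convex combination of the positive scores and ordinary CPC denominators, so one application of the AM--GM inequality removes both the multiple labels and the weights. Symmetry and $\log u\le u-1$ finish the argument. The proof gives a slightly stronger inequality over a larger range of weights. With one more short computation, it also covers the mutual information objective, in which positive and negative pairs are dependent.
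\end{abstract}

\section{Introduction}

Many representation learning methods maximize a sample-based lower bound on mutual information (MI). A standard choice is contrastive predictive coding (CPC, \cite{oord,poole}), which scores one positive pair against $m-1$ negative pairs. Its value is at most $\log m$, however large the true MI may be.

Song and Ermon~\cite{song} raise this ceiling with multi-label CPC (ML-CPC). Here $n$ positive pairs share one denominator, in which they receive a weight $\alpha$. The main theorem of~\cite{song} says that the result is a lower bound for weights as small as $m/(n(m-1)+1)$, where the ceiling becomes $\log(n(m-1)+1)$. Most of the work in the proof goes into an inequality for weighted ratios of exchangeable random variables, by way of a power series, moment bounds and an average over cyclic blocks.

In this paper, we show that no inequality for weighted ratios is needed. On every batch, ML-CPC is at most $\theta$ times \emph{unweighted} CPC with all the negatives pooled, for an explicit $\theta\in(0,1]$. This comparison is the inequality of arithmetic and geometric means (AM--GM), and the threshold on $\alpha$ is exactly the condition $\theta\le1$. The complete proof of the main theorem is Appendix~\ref{app:kl}, which uses no lemmas.

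\section{Contrastive Objectives and Mutual Information}

Fix integers $n\ge1$ and $m\ge2$, and let $N:=n(m-1)$ be the number of negative samples in a batch. A \emph{critic} is a measurable function that assigns each sample a score in $(0,\infty)$. Let $a_1,\dots,a_n$ be the scores of the positive samples, and let $S$ be the sum of the scores of all $N$ negative samples. For $\alpha\in(0,m)$, the ML-CPC value of the batch is
\begin{equation}\label{eq:objective}
 \widehat J_\alpha:=\frac1n\sum_{i=1}^n\log\frac{a_i}{D},
 \qquad
 D:=\frac1{nm}\Bigg(\alpha\sum_{j=1}^n a_j+\frac{m-\alpha}{m-1}\,S\Bigg).
\end{equation}
Ordinary CPC is the case $n=1$, $\alpha=1$. Two sampling schemes appear in the theory of~\cite{song}. In both, $i,j\in[n]$ and $k\in[m-1]$.

\paragraph{KL divergence} Given probability measures $P\ll Q$ on $\gX$ and a critic $r$, draw all $x_i\sim P$ and $y_{j,k}\sim Q$ independently, and set
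\begin{equation}\label{eq:kl-scheme}
 a_i=r(x_i),\qquad S=\sum_{j,k}r(y_{j,k}).
\end{equation}
The target is $\KL(P\Vert Q)=\E_P[\log(\mathrm dP/\mathrm dQ)]$.

\paragraph{Mutual information} Given a joint distribution $p(x,y)$ on $\gX\times\gY$ and a critic $g$, draw all pairs $(x_i,y_i)\sim p(x,y)$ and all $\overline y_{j,k}\sim p(y)$ independently, and set
\begin{equation}\label{eq:mi-scheme}
 a_i=g(x_i,y_i),\qquad S=\sum_{j,k}g(x_j,\overline y_{j,k}).
\end{equation}
The objective is $J_\alpha(g):=\E[\widehat J_\alpha]$, and the target is $I(X;Y)=\KL(p(x,y)\Vert p(x)p(y))$.

\medskip
Theorem~2 and Corollary~2 of~\cite{song} state, for these two schemes respectively, that $\E[\widehat J_\alpha]$ is at most the target whenever $\alpha\in[\frac m{N+1},1]$.

\subsection{The original proof rests on a weighted ratio inequality}

The argument in~\cite{song} separates the positive samples with Jensen's inequality, applies the variational formula of Nguyen et al.~\cite{nguyen}, and rescales the weights. It then needs Proposition~2 of~\cite{song}: for exchangeable positive variables $X_1,\dots,X_M$ and $\gamma\in[1,M/2]$,
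\begin{equation}\label{eq:weighted}
 \E\Bigg[\frac{M X_1}{\gamma X_1+\frac{M-\gamma}{M-1}\sum_{j=2}^M X_j}\Bigg]\le1.
\end{equation}
This is reduced, through cyclic blocks of a suitably chosen length, to Proposition~1 of~\cite{song}. That proposition uses a power series to bound the same expectation by $1/\gamma$ for $0<\gamma\le 2M/(M+1)$.

For $\gamma>1$ the series alternates and the bound $1/\gamma$ fails, since constant variables give the value $1$. Inequality~\eqref{eq:weighted} is nevertheless true, as the ratio is a concave function of $X_1/\sum_jX_j$, which has mean $1/M$. Our proof does not use~\eqref{eq:weighted} or this repair.

\subsection{Shared anchors break exchangeability}

In~\cite{song} the MI statement is presented as a special case of the KL statement. However, in scheme~\eqref{eq:mi-scheme} each anchor $x_j$ occurs in one positive pair and $m-1$ negative pairs. The scores need not be exchangeable, even when $X$ and $Y$ are independent.

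\begin{example}\label{ex:anchors}
Let $n=m=2$, let $X$ be uniform on $\{1,2\}$ and independent of $Y$, and let $g(x,y)=x$. The first positive score and the two negative scores are $x_1,x_1,x_2$. Hence $\E[a_1/(a_1+S)]=\frac14(\frac13+\frac13+\frac14+\frac25)=\frac{79}{240}$, whereas exchangeability would give $\frac13$.
\end{example}

We therefore prove the bound for each scheme.

\section{Multi-label CPC via the AM--GM Inequality}

If the $i$-th positive sample were contrasted with all $N$ negatives by ordinary CPC, its denominator would be $b_i:=(a_i+S)/(N+1)$. The key observation is that
\[
 D=\frac1n\sum_{i=1}^n\big((1-\theta)\,a_i+\theta\, b_i\big),
 \qquad\text{where}\quad
 \theta:=\Big(1-\frac\alpha m\Big)\frac{N+1}{N}.
\]
We have $\theta\in(0,1]$ precisely when $\alpha\in[\frac m{N+1},m)$. In that range $D$ is a weighted arithmetic mean. Replacing it by the corresponding geometric mean turns ML-CPC into $\theta$ times CPC, which leads to the following statement.

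\begin{theorem}\label{thm:kl}
Let $P\ll Q$ be probability measures on $\gX$, let $r:\gX\to(0,\infty)$ be measurable, and let $n\ge1$, $m\ge2$ and $\alpha\in[\frac{m}{n(m-1)+1},m)$. For independent samples $x_i\sim P$ and $y_{j,k}\sim Q$,
\[
 \E\Bigg[\frac1n\sum_{i=1}^n\log
 \frac{nm\cdot r(x_i)}{\alpha\sum_{j} r(x_j)+\frac{m-\alpha}{m-1}\sum_{j,k}r(y_{j,k})}\Bigg]
 \le\theta\,\KL(P\Vert Q)\le\KL(P\Vert Q).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kl}. The ingredients are AM--GM, $\log u\le u-1$, and symmetry.
\end{proof}

Restricting to $\alpha\le1$ gives Theorem~2 of~\cite{song}, and $n=\alpha=1$ gives the CPC bound, their Theorem~1. For mutual information only the symmetry step has to change. As Example~\ref{ex:anchors} suggests, it becomes an inequality in the direction we need.

\begin{theorem}\label{thm:mi}
Let $n\ge1$, $m\ge2$ and $\alpha\in[\frac{m}{n(m-1)+1},m)$. For every joint distribution $p(x,y)$ and every measurable $g:\gX\times\gY\to(0,\infty)$,
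\[
 J_\alpha(g)\le\theta\,I(X;Y)\le I(X;Y).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mi}, where Lemma~\ref{lem:share} takes the place of symmetry.
\end{proof}

\paragraph{Distinctions from the original proof}
\begin{enumerate}
\item The weights disappear before any expectation is taken. Theorem~\ref{thm:kl} needs only the unweighted case $\gamma=1$ of~\eqref{eq:weighted}, which holds with equality by symmetry. The series, the moment bounds, the blocks, the case distinction and the rescaling are all dropped.
\item The threshold $\alpha=m/(N+1)$ has a direct meaning. It is the weight at which $D$ equals the average of the CPC denominators $b_1,\dots,b_n$.
\item The conclusion is stronger at no extra cost. The factor $\theta$ is below $1$ for every $\alpha$ above the threshold, and the weights $\alpha\in(1,m)$ are included.
\end{enumerate}

\section{Related Work}

\paragraph{Proofs of contrastive bounds} The closest work is that of Song and Ermon~\cite{song}. The objective, the threshold, and the idea of separating the positives by concavity of the logarithm are theirs. Our contribution to that step is the choice of convex combination, which removes the weights at the same time. Steps~2 and~3 of our proof are the standard argument for unweighted CPC, due to Poole et al.~\cite{poole} and also used in~\cite{song}. Step~2 is the elementary half of the variational formula of~\cite{nguyen}. Poole et al.\ also form convex combinations with the CPC denominator, using a learned baseline as the other term. In hypothesis testing, the ratio $a_i/b_i$ is known as the soft-rank e-value~\cite[Section~1.7]{ramdas}.

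\paragraph{Skew divergences} Lee and Shin~\cite[Theorem~4.2]{lee} state that re-weighted CPC and ML-CPC are bounded by a skew KL divergence, and hence by MI, for every $\lambda=\alpha/m\in(0,\frac12)$. Ryu et al.~\cite{ryu}, discussing the CPC case, report a flaw in the proof. The statement cannot provide another route to Theorem~\ref{thm:mi}, because finite batches require a lower limit on $\alpha$. To see this, let $X=Y$ be a uniform bit, and let $g$ be $1$ on the diagonal and $\lambda$ off it. Then $a_i=1$ and $D\le1$ always, and $D\le2\lambda$ with probability at least $2^{-N}$. So $J_\alpha(g)\ge2^{-N}\log\frac1{2\lambda}$, which is unbounded as $\lambda\to0$.

\paragraph{Non-identically distributed samples} Lemma~\ref{lem:share} combines two classical devices, and we claim no novelty for either. One is computing inverse moments by integrating a Laplace transform~\cite{cressie}. The other is comparing independent variables with i.i.d.\ draws from their average law, as Sen~\cite{sen} did for order statistics.

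\section{Conclusion}

We have shown that re-weighted ML-CPC is dominated, batch by batch, by a multiple of unweighted CPC with pooled negatives. This gives an elementary proof of the main theorem of~\cite{song}, and the proof extends to the shared anchors of the MI objective. As in~\cite{song}, the theorems concern independently drawn $y_{j,k}$ or $\overline y_{j,k}$. It would be useful to know what remains true when these are reused across anchors or taken from the other positive pairs.

\appendix
\section{Proofs}

\subsection{Proof for KL divergence}\label{app:kl}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
We may assume $\KL(P\Vert Q)<\infty$. In the notation of~\eqref{eq:objective} and~\eqref{eq:kl-scheme}, put
\[
 \theta=\Big(1-\frac\alpha m\Big)\frac{N+1}N\in(0,1],\qquad
 b_i=\frac{a_i+S}{N+1},\qquad w_i=\frac{a_i}{b_i}.
\]

\emph{Step 1: AM--GM.} Since $1-\theta+\frac\theta{N+1}=\frac\alpha m$ and $\frac\theta{N+1}=\frac{m-\alpha}{nm(m-1)}$,
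\[
 D=\frac1n\sum_{i=1}^n\big((1-\theta)a_i+\theta b_i\big)\ge\prod_{i=1}^n\big(a_i^{1-\theta}b_i^{\theta}\big)^{1/n},
 \qquad\text{so}\qquad
 \widehat J_\alpha\le\frac\theta n\sum_{i=1}^n\log w_i.
\]
As $w_i\le N+1$, both sides of the last inequality have expectations in $[-\infty,\infty)$.

\emph{Step 2: change of measure.} Let $\ell=\mathrm dP/\mathrm dQ$, and let $w_i'$ be $w_i$ with the $i$-th positive sample replaced by an independent draw from $Q$. By $\log u\le u-1$,
\[
 \E[\log w_i]-\KL(P\Vert Q)=\E\Big[\log\frac{w_i}{\ell(x_i)}\Big]\le\E\Big[\frac{w_i}{\ell(x_i)}\Big]-1\le\E[w_i']-1.
\]
The last inequality holds because the $i$-th positive sample is independent of the other samples, and $\E_P[f/\ell]=\E_Q[f\,\mathbf 1_{\ell>0}]\le\E_Q[f]$ for every $f\ge0$.

\emph{Step 3: symmetry.} The ratio $w_i'/(N+1)$ is the share of one of $N+1$ i.i.d.\ positive variables in their sum. These shares have equal means and add up to $1$, so $\E[w_i']=1$.

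Thus $\E[\log w_i]\le\KL(P\Vert Q)$ for each $i$, and Step~1 gives $\E[\widehat J_\alpha]\le\theta\,\KL(P\Vert Q)$.
\end{proof}

\subsection{Proof for mutual information}\label{app:mi}

\begin{lemma}\label{lem:share}
Let $Z,Z_1,\dots,Z_N$ be independent random variables in $(0,\infty)$, where the law of $Z$ is the average of the laws of $Z_1,\dots,Z_N$. Then
\[
 \E\Big[\frac{Z}{Z+Z_1+\dots+Z_N}\Big]\le\frac1{N+1}.
\]
\end{lemma}
\begin{proof}
Let $\phi_k(t)=\E[e^{-tZ_k}]$ and $\phi(t)=\E[e^{-tZ}]=\frac1N\sum_k\phi_k(t)$. By dominated convergence, $\phi(0^+)=1$, $\phi(\infty)=0$, and $\phi$ is continuously differentiable on $(0,\infty)$ with $-\phi'(t)=\E[Ze^{-tZ}]$. Using $1/s=\int_0^\infty e^{-ts}\,\mathrm dt$, Tonelli's theorem and independence, and then AM--GM,
\[
 \E\Big[\frac{Z}{Z+\sum_kZ_k}\Big]
 =\int_0^\infty-\phi'(t)\prod_{k=1}^N\phi_k(t)\,\mathrm dt
 \le\int_0^\infty-\phi'(t)\,\phi(t)^N\,\mathrm dt=\frac1{N+1}.\qedhere
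\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
We may assume $I(X;Y)<\infty$, so that $P=p(x,y)$ is absolutely continuous with respect to $Q=p(x)p(y)$. Define $w_i$ as before, now from the scores~\eqref{eq:mi-scheme}. Step~1 is deterministic and applies unchanged.

Step~2 applies with the pair $(x_i,y_i)$ as the $i$-th positive sample, since this pair is independent of the other positive pairs and of all $\overline y_{j,k}$. Redrawing the pair from $Q$, including the occurrences of $x_i$ in $S$, has the same effect in law as keeping $x_i$ and replacing $y_i$ by an independent $y'\sim p(y)$. Averaging over $i$, we obtain
\[
 \frac1n\sum_{i=1}^n\E[\log w_i]-I(X;Y)\le(N+1)\,\E\Big[\frac{Z}{Z+S}\Big]-1,
 \qquad Z:=g(x_U,y'),
\]
where $U$ is uniform on $[n]$ and independent of everything else.

Now condition on $x_1,\dots,x_n$. Then $Z$ and the $N$ terms $g(x_j,\overline y_{j,k})$ of $S$ are independent. Every anchor has the same number of negatives, so the law of $Z$ is the average of the laws of these terms. By Lemma~\ref{lem:share}, the right-hand side above is at most $0$. Step~1 now gives $J_\alpha(g)\le\theta\,I(X;Y)$.
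\end{proof}

\end{document}
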